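# The Sample Complexity of Convex Reinforcement Learning Has a Phase Transition in the Number of Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite trials convex Reinforcement Learning (RL), a policy is scored by a concave utility of the empirical state distribution of $n$ independent trials. Mutti, De Santi, De Bartolomeis and Restelli introduced this objective and asked whether it is statistically harder to learn than its infinite trials limit. We answer the question for every $n$. With $S$ states, $A$ actions, a known Lipschitz utility and $M\ge S^3A$ training episodes, the minimax error is

$$\min\Big\{\sqrt{SA/M}+\sqrt{S/n},\ \ S\sqrt{A/M}\Big\}$$

up to logarithmic factors, provided that horizons of order $\log S+S/n$ are allowed. The cost of a small error $\varepsilon$ therefore takes essentially two values. Above $n\approx S/\varepsilon^2$ trials it is $SA/\varepsilon^2$ episodes, as in standard RL. At every $n$ below this threshold it is $S^2A/\varepsilon^2$ episodes, as in reward-free RL. The main step is the lower bound, in which a concave utility uses the sampling noise of the trials to make the policy commit to one of exponentially many reward functions.

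## 1 Introduction

In standard Reinforcement Learning (RL), an agent maximizes a linear function of the state distribution of its policy. The statistical cost of this problem is well understood. With $S$ states, $A$ actions and total reward in $[0,1]$, an $\varepsilon$-optimal policy takes about $SA/\varepsilon^2$ episodes to learn, up to logarithms and a lower-order term [3]. Convex RL [4, 5, 6] replaces the linear function with a concave utility, which brings imitation, exploration and constraints into one framework.

Mutti et al. [1] observed that a deployed policy runs for only $n$ trials, so the utility should be applied to the empirical state distribution of those trials. They bounded the loss from optimizing the infinite trials objective instead by a quantity that scales as $\sqrt{S/n}$. In their Section 5, they asked whether the finite trials objective is also statistically harder to learn. They gave a regret upper bound for $n=1$. To our knowledge, no lower bound separating the two formulations is known for any $n$.

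Since the two objectives converge at rate $\sqrt{S/n}$, one might expect any extra cost of learning to fade gradually as $n$ grows. We show that finite trials cost an extra factor $S$, and that the whole factor is paid until $\sqrt{S/n}$ falls to the target accuracy (Table 1).

| Objective | Episodes for a small error $\varepsilon$ |
|---|---|
| Linear utility, any $n$ | $SA/\varepsilon^2$ |
| Concave utility, $n\gtrsim S/\varepsilon^2$ | $SA/\varepsilon^2$ |
| Concave utility, $1\le n\lesssim S/\varepsilon^2$ | $S^2A/\varepsilon^2$ |

*Table 1: Minimax sample complexity, up to logarithmic factors.*

We define the learning problem in Section 3 and state the minimax rate in Section 4. Section 5 explains the lower bound and the two upper bounds that match it. All proofs are in the Appendix.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $x\cdot y$ or $\langle x,y\rangle$ for the inner product. In stated bounds, $c$ and $C$ are positive universal constants. The notation $\widetilde O$ hides logarithmic factors.

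### 2.1 Probabilities and Divergences

Let $\Delta(\mathcal X)$ be the simplex over a finite set $\mathcal X$. For $p,q\in\Delta(\mathcal X)$, we write $pf=\mathbb E_p[f]$ and $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. We use the standard inequalities $\mathrm{TV}^2\le H^2\le \mathrm{KL}\le\chi^2$, and $|\sqrt{p(E)}-\sqrt{q(E)}|\le H(p,q)$ for every event $E$. Cauchy–Schwarz gives

$$|pf-qf|\le\sqrt{\chi^2(p\|q)\,\mathrm{Var}_q(f)},\qquad |pf-qf|\le H(p,q)\sqrt{2pf^2+2qf^2}.\tag{1}$$

### 2.2 Markov Decision Processes

A Markov Decision Process (MDP) has a state space $\mathcal S$, an action space $\mathcal A$, a time-homogeneous kernel $P$, a fixed initial state $s_0$ and a horizon $T$. We write $z=(s,a)$ and $P_z=P(\cdot\mid s,a)$. The set $\Pi$ contains all randomized history-dependent policies.

An episode $s_0,a_0,\dots,s_T$ has empirical state distribution $d(s)=\frac1T\sum_{t=1}^T\mathbb 1(s_t=s)$. We denote by $d^\pi$ its expectation under $\pi$, and by $d_n$ its average over $n$ independent episodes of $\pi$.

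## 3 Learning in Finite Trials

We study the objectives of [1].

> **Finite and Infinite Trials Convex RL**
> $$\zeta_n(\pi)=\mathbb E_\pi[\mathcal F(d_n)],\qquad \zeta_\infty(\pi)=\mathcal F(d^\pi).$$

**Assumption 3.1 (Concave and Lipschitz).** The utility $\mathcal F:\Delta(\mathcal S)\to\mathbb R$ is concave, and $|\mathcal F(x)-\mathcal F(y)|\le\|x-y\|_1$ for all $x,y$.

A Lipschitz constant $L$ multiplies all errors by $L$. Since $\mathrm{Var}(d_n(s))\le d^\pi(s)/n$, Jensen's inequality and Cauchy–Schwarz give

$$0\le\zeta_\infty(\pi)-\zeta_n(\pi)\le\sum_s\sqrt{d^\pi(s)/n}\le\sqrt{S/n}.\tag{2}$$

A learner knows everything about the instance except $P$. It plays $M$ training episodes adaptively and returns a policy $\widehat\pi\in\Pi$. Thus $M$ counts the episodes used to learn the policy, and $n$ counts those on which the policy is scored.

> **Minimax Error**
> $$\mathcal E_n(M)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\Big[\max_{\pi\in\Pi}\zeta_n(\pi)-\zeta_n(\widehat\pi)\Big].$$

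The supremum is over MDPs with at most $S$ states, $A$ actions and horizon at most $T$, and over utilities satisfying Assumption 3.1. Throughout, $A\ge2$, $M\ge3$, $S\ge S_0$ and $T\ge\min\{S,\ C_0(\log S+S/n)\}$, for universal constants $S_0,C_0$. The conditions on $S$ and $T$ are needed only for the lower bounds.

Linear utilities give a familiar baseline.

**Proposition 1 (Linear Utilities).** *For every $n\in\mathbb N\cup\{\infty\}$, we have $\mathcal E_n(M)\ge c\min\{1,\sqrt{SA/M}\}$.*

## 4 The Minimax Rate in Finite Trials

Let $D=\lceil\log_AS\rceil$ and $\iota=3\ln(2SATM)$. Define

$$\Lambda_n(M)=\min\Big\{1,\ \sqrt{SA/M}+\sqrt{S/n},\ \ S\sqrt{A/M}\Big\}.$$

> **Theorem 1 (Minimax Rate).** *Let $n\in\mathbb N\cup\{\infty\}$, and suppose that $M\ge S^3A$ or $n\le S$. Then*
> $$\frac cD\,\Lambda_n(M)\ \le\ \mathcal E_n(M)\ \le\ C\iota^3\,\Lambda_n(M).$$

For a large fixed $n$, the learning curve has three parts. Up to $M\approx An$, the error decays as in standard RL. It then stays near $\sqrt{S/n}$ while the amount of data grows by a factor $S$. From $M\approx SAn$ onward, it decays as $S\sqrt{A/M}$.

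Let $M_n(\varepsilon)$ be the least $M$ with $\mathcal E_n(M)\le\varepsilon$.

> **Corollary 1 (Phase Transition).** *Let $\varepsilon\le c/D$.*
>
> *(i) If $n\le cS/(D\varepsilon)^2$, then $\ cS^2A/(D\varepsilon)^2\le M_n(\varepsilon)\le\widetilde O(S^2A/\varepsilon^2)$.*
>
> *(ii) If $n\ge4S/\varepsilon^2$, then $\ cSA/\varepsilon^2\le M_n(\varepsilon)\le\widetilde O(SA/\varepsilon^2+S^2A/\varepsilon)$.*

For $\varepsilon\le1/S$, the two regimes differ by a factor $S$, up to logarithms. When $A$ is at least a fixed power of $S$, the depth $D$ is bounded, and the drop takes place within a constant factor in $n$.

The approximation bound (2) is therefore also a statistical threshold. When it is small compared with $\varepsilon$, learning the infinite trials objective is minimax optimal. When it is large, one known utility can be as expensive as all reward functions together [7, 8].

**Challenged Assumption 1.** *The statistical cost of finite trials decreases gradually with the number of trials.*

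## 5 In-Depth Analysis of the Two Regimes

### 5.1 Finite Trials Can Force a Commitment

> **Theorem 2 (Lower Bound).** *For every finite $n\ge1$,*
> $$\mathcal E_n(M)\ge\frac cD\min\Big\{1,\ \sqrt{S/n},\ S\sqrt{A/M}\Big\}.$$
> *The bound holds even if the learner only has to compete with deterministic stationary policies.*

The last sentence shows that the difficulty is separate from the need for history-dependent policies discussed in [1, 9].

To see the mechanism, suppose that $\lambda$ trials meet a binary decision, and each then receives a fair random sign. A policy that takes the two options with probabilities $p$ and $1-p$ splits the signs into two groups. The absolute values of the two group sums add up to about $\sqrt{\lambda p}+\sqrt{\lambda(1-p)}$, which is smallest at $p\in\{0,1\}$. A concave utility can charge for these absolute values. With order $S$ decisions, this penalizes mixing at the scale $\min\{1,\sqrt{S/n}\}$. The penalty vanishes under infinite trials.

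We use it to make the policy write one word $c$ of an error-correcting code. The policy then chooses among order $SA$ arms, each with order $S$ outcomes, and the utility scores the outcomes using $c$ as a reward vector. Exactly one arm is well correlated with a codeword. Testing an arm takes order $S/\varepsilon^2$ pulls.

The penalty is weak when $n\gg S$, but the reward vector that it selects must have entries of constant size. We arrange this by letting the codeword move a kink of the utility across the typical range of each outcome count. This changes the utility by only $O(\sqrt{S/n})$, while it changes the slope by a constant. It is the reason the full factor $S$ persists up to the threshold.

### 5.2 Learning for Any Number of Trials

> **Theorem 3 (Plug-in Upper Bound).** *For every $n\in\mathbb N\cup\{\infty\}$, we have $\mathcal E_n(M)\le C\iota\,S\sqrt{A/M}$.*

The learner builds a model in which the trajectory law of every policy is accurate in total variation, and it plans in that model. As in the regret analysis of [1], the cost of planning is not counted.

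### 5.3 Learning for Many Trials

> **Theorem 4 (Primal-Dual Upper Bound).** *For every $n\in\mathbb N\cup\{\infty\}$,*
> $$\mathcal E_n(M)\le\sqrt{S/n}+C\iota\sqrt{SA/M}+C\iota^3S^2A/M.$$

By (2), it suffices to treat $n=\infty$. We start from the model of Theorem 3, whose error is about $\eta=S\sqrt{A/M}$. We then solve a game between a policy player and a reward player, using fresh samples to correct the model along the value functions that arise. The corrections have noise of order $\eta/\sqrt S$ and leave a bias of order $\eta^2$, up to logarithms.

## 6 Related Work

The finite trials formulation is due to Mutti et al. [1, 2]. Their regret bound concerns $n=1$, allows an unknown linearly realizable utility, and is polynomial in the horizon. Policy classes and planning hardness are studied in [2, 9, 11], and the infinite-horizon mismatch in [10]. Poiani et al. [12] show that the cost of learning the best return among $k$ rollouts grows linearly in $k$. Their objective is an order statistic of the returns, whereas ours is a concave function of the pooled state distribution.

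Lower bounds of order $S^2A/\varepsilon^2$ are known for reward-free RL [7] and for learning exponentially many given rewards [13]. There the learner must return a good policy for every reward. In Theorem 2 it returns one policy for one known utility. Our testing argument is a version of soft covering [23]. It is also classical that multinomial averaging on a simplex need not preserve convexity [24].

Theorem 3 adapts horizon-free reward-free exploration and its soft truncation [8] to trajectory laws. For infinite trials, the bounds of [14, 15] carry a factor equal to the smaller of $S$ and the dimension of the objective. See [16] for online utilities. Linear dependence on $SA$ has been obtained for primal-dual methods with a simulator [17] and for adversarial linear rewards [18, 19]. Theorem 4 builds on the Fenchel game of [6], the occupancy sets of [20], the multiplicative update of [21] and online gradient descent [22]. Replaying exploration policies to obtain fresh samples also appears in [13].

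## 7 Conclusion and Future Directions

In the worst case, finite trials convex RL is statistically harder than infinite trials convex RL by a factor $S$. The factor is present until the infinite trials objective is itself accurate enough, and then it disappears.

Three questions remain. We do not know whether the term $S^2A/M$ in Theorem 4 is necessary. We do not determine the rate for horizons much shorter than $S/n$. Finally, our hard utility is built from a code, and specific utilities such as entropy or imitation distances may be easier.

## A Proofs

The notation of A.1–A.2 is independent of that of A.3–A.4.

### A.1 Proof of Theorem 2

Let $k$ be the power of two with $S/32<k\le S/16$. It is as large as needed once $S_0$ is large. Set

$$\alpha=\min\{1,\sqrt{k/n}\},\qquad\delta=\min\Big\{\alpha,\ k\sqrt{\tfrac{A}{800M}}\Big\},\qquad m=\Big\lfloor\frac k{100\delta^2}\Big\rfloor.$$

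For $\sigma\in\{\pm1\}^k$, define the distribution $p_\sigma(i,x)=(1+\delta x\sigma_i)/(2k)$ on $[k]\times\{\pm1\}$. For a set $\mathcal U$ of sign vectors, let $p^m_{\mathcal U}$ be the average of $p_\sigma^{\otimes m}$ over $\sigma\in\mathcal U$.

**Lemma A.1 (Code).** *There is a coset $\mathcal C$ of a subgroup of $\{\pm1\}^k$, with minimum Hamming distance at least $k/4$, such that the set*

$$\mathcal N=\{\sigma:\ c\cdot\sigma\le k/2\text{ for all }c\in\mathcal C\}$$

*is nonempty and $\mathrm{TV}(p^m_{\mathcal C},p^m_{\mathcal N})\le1/8$.*

*Proof.* Draw a uniform binary $k\times(k/16)$ matrix $\Gamma$ and a uniform binary vector $v_0$. For $v\in\mathbb F_2^{k/16}$, let $c(v)=(-1)^{\Gamma v+v_0}$. These words are uniform and pairwise independent, and they form a coset $\mathcal C$.

By Hoeffding's inequality and a union bound over nonzero differences, two of the words are at distance below $k/4$ with probability at most $2^{k/16}e^{-k/8}$. For any realization, the same quantity bounds the fraction of the cube outside $\mathcal N$. It tends to zero with $k$.

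Let $q=p^m_{\{\pm1\}^k}$ and $L_\sigma=p_\sigma^{\otimes m}/q$. Condition on the $m$ sampled indices, whose law does not depend on $\sigma$, and suppose that $i$ occurs $m_i$ times. Both laws then factor over $i$. The signs at $i$ have a law $q_+$ or $q_-$ according to $\sigma_i$, and they have law $\bar q=(q_++q_-)/2$ under $q$. We have

$$\chi^2(q_\pm\|\bar q)=\frac12\sum\frac{(q_+-q_-)^2}{q_++q_-}\le H^2(q_+,q_-)=2-2(1-\delta^2)^{m_i/2}\le2m_i\delta^2.$$

Hence $\mathbb E_qL_\sigma^2\le e^{2m\delta^2}\le e^{k/50}$. Pairwise independence gives

$$\mathbb E_{\Gamma,v_0}\ \chi^2\Big(2^{-k/16}\sum_vp_{c(v)}^{\otimes m}\,\Big\|\,q\Big)\le2^{-k/16}e^{k/50},$$

which also tends to zero. For large $k$, some realization therefore has the required distance, and both $p^m_{\mathcal C}$ and $p^m_{\mathcal N}$ are within $1/16$ of $q$ in total variation. ∎

**The MDP.** Let $\lambda_0=12800$. Let $R$ be the largest power of two that is at most both $k$ and $\max\{1,n/\lambda_0\}$. Split $[k]$ into $R$ blocks of length $\ell=k/R$, and put $\lambda=n/R$. Either $R=k$ or $\lambda<2\lambda_0$. Consequently,

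$$\alpha\sqrt\lambda\le160,\qquad\ell\le\max\{1,2\lambda_0k/n\}.\tag{3}$$

An episode has four stages.

1. From $s_0$, the agent moves to the entry state of a uniformly random block.
2. For each coordinate $i$ of that block in turn, its action *writes* a sign $x$. The first action writes $+1$ and the others write $-1$. A fresh fair sign $\omega$ is then drawn, and the next state is $(i,x,\omega)$.
3. The agent moves to the root of a deterministic tree of degree at most $A$, with $k$ leaves at depth $D'=\lceil\log_Ak\rceil$ and at most $3k$ nodes. It walks to a leaf, with surplus actions duplicating an edge. A leaf together with an action is an *arm*, so there are $kA$ arms.
4. Arm $e$ leads to the absorbing *outcome* state $[i,x]$ with probability $p_{\sigma_e}(i,x)$.

Only the vectors $\sigma_e$ are unknown. There are at most $11k\le S$ states. The horizon is $T_0=2\ell+D'+2$, so the outcome is occupied for exactly $\ell$ steps. We have $T_0\le S$, and (3) gives $T_0\le T$ for a suitable $C_0$. Also $T_0/\ell\le5D$.

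Let $N_i$ be the number of trials that write at coordinate $i$. It is binomial with mean $\lambda$. If $R=1$ it is deterministic, and otherwise $\lambda\ge\lambda_0$. By Chebyshev's inequality,

$$\Pr(N_i<\lambda/2)\le4/\lambda_0.\tag{4}$$

**The utility.** Define the following linear functions of $d$:

$$X_i^x=nT_0\sum_\omega d(i,x,\omega),\qquad B_i^x=nT_0\sum_\omega\omega\,d(i,x,\omega),\qquad Z_i^x=\frac{nT_0}\ell\,d([i,x]).$$

At $d=d_n$, these are the number of writes of $x$ at $i$, the sum of their random signs, and the number of outcomes $[i,x]$.

Identify a codeword $c$ with the vector $w_i^x=\mathbb 1(c_i=x)$. Set

$$\tau=12/\alpha,\qquad h=\max\{0,\ n/(2k)-\tau\},\qquad W_1=2400,\qquad W_2=224000\,W_1,$$

and define

$$G_1(X,w)=\frac{W_1\alpha}k\sum_{i,x}\min\Big\{\frac{2X_i^x}\lambda,\ w_i^x\Big\},\qquad G_2(Z,w)=\frac1n\sum_{i,x}\min\{Z_i^x,\ h+2\tau w_i^x\},$$

$$G(X,Z)=\max_{w\in\mathrm{conv}(\mathcal C)}\big[G_1(X,w)+G_2(Z,w)\big],\qquad\mathcal F_0=G(X,Z)-\frac{W_2}{k\lambda}\sum_{i,x}|B_i^x|.$$

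A partial maximum of a jointly concave function over a convex set is concave, so $\mathcal F_0$ is concave. Since $k\lambda=n\ell$, its Lipschitz constant is at most $L_0=5D(2W_1+W_2)$. Our utility is $\mathcal F_0/L_0$. Below we write $\zeta(\pi)=\mathbb E_\pi\mathcal F_0(d_n)$.

A *pure* policy $(y,\nu)$ always writes $y_i$ at coordinate $i$, and then chooses an arm from a law $\nu$ that may depend on the block. For any policy, $\nu(e)$ denotes its overall probability of choosing arm $e$.

**Lemma A.2 (Commitment).** *For every policy $\pi$, there is a distribution over pure policies whose average value is at least $\zeta(\pi)$ and whose average arm probabilities are those of $\pi$.*

*Proof.* If $n=1$, then $R=1$ and $\sum|B_i^x|=k$ always. So $\zeta(\pi)$ is an average of the values of pure policies, indexed by the realized word and arm.

Let $n\ge2$. Let $y_i$ be the sign that $\pi$ is more likely to write at $i$, given that it writes there. Let $p_i\le1/2$ be the probability of the other sign, and let $\bar p=\frac1k\sum_ip_i$. Replace every write at $i$ by $y_i$, keeping the blocks, arms and outcomes. The new pair $(X,Z)$ has its law under $(y,\nu)$, where $\nu$ is the law of the arm given the block under $\pi$.

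On average $k\lambda\bar p$ writes change. Each change lowers $G$ by at most $2W_1\alpha/(k\lambda)$. By (3), $\mathbb EG$ falls by at most $320W_1\bar p/\sqrt\lambda$.

Next we bound the decrease in the penalty. Fix $i$ and drop it from the notation. Given the writes at $i$, the variables $B^+,B^-$ are independent sums of $X^+,X^-$ fair signs. Under the pure policy, the penalty term at $i$ has the law of $|B^++B^-|$. By symmetry,

$$\mathbb E\big[|B^+|+|B^-|-|B^++B^-|\big]=\mathbb E\min\{|B^+|,|B^-|\}.$$

By the Paley–Zygmund inequality, a sum of $j$ fair signs has absolute value at least $\sqrt j/2$ with probability at least $3/16$. The last expectation is thus at least $\frac9{512}\mathbb E\sqrt{\min\{X^+,X^-\}}$. For $N=X^++X^-\ge2$,

$$\mathbb E\Big[\sqrt{\min\{X^+,X^-\}}\ \Big|\ N\Big]\ge\frac{\mathbb E[X^+X^-\mid N]}{N^{3/2}}=\frac{(N-1)p(1-p)}{\sqrt N}\ge\frac{p\sqrt N}4.$$

By (4), and because $N=n$ when $R=1$, we have $N\ge\max\{2,\lambda/2\}$ with probability at least $1/2$. The saving at $i$ is therefore at least $p_i\sqrt\lambda/700$. The total penalty falls by at least $W_2\bar p/(700\sqrt\lambda)=320W_1\bar p/\sqrt\lambda$, which covers the loss in $G$. ∎

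Let $\zeta^0(y)$ be the value of a pure policy when all outcomes are replaced by uniform ones. Say that $y$ is *near* $c$ if their Hamming distance is at most $k/32$.

**Lemma A.3 (Values of Pure Policies).**

*(a) Every pure policy satisfies $|\zeta(y,\nu)-\zeta^0(y)|\le\delta/2$.*

*(b) If $y$ is near no codeword, then $\zeta^0(y)\le\max\zeta^0-\alpha$.*

*(c) Every codeword is near a maximizer of $\zeta^0$.*

*(d) If $y$ is near $c\in\mathcal C$, then*

$$\Big|\zeta(y,\nu)-\zeta^0(y)-\frac\delta{2k}\sum_e\nu(e)\,c\cdot\sigma_e\Big|\le0.02\,\delta.$$

*Proof.* (a) Condition on all blocks and arms. The outcomes are then independent. Changing one outcome changes $G$ by at most $1/n$, and each outcome law is at total variation distance $\delta/2$ from uniform. So the bound holds even conditionally.

(b) At most $\min\{n,k\}=\alpha^2n$ coordinates $i$ receive an outcome. Hence, for every $w\in\mathrm{conv}(\mathcal C)$,

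$$0\le G_2(Z,w)-G_2(Z,0)\le2\tau\alpha^2=24\alpha.$$

If $y$ is near no codeword, then $G_1(X,w)\le\frac{W_1\alpha}k\sum_iw_i^{y_i}\le\frac{31}{32}W_1\alpha$ for all such $w$. If a codeword $c$ is written instead, (4) gives $\mathbb EG_1(X,c)\ge(1-4/\lambda_0)W_1\alpha$. All pure policies have the same expected penalty. Thus $\zeta^0(c)-\zeta^0(y)\ge(75-0.75-24)\alpha\ge\alpha$.

(c) For $c,c'\in\mathcal C$, coordinatewise multiplication by $cc'$ preserves both $\mathcal C$ and the uniform outcome law. So $\zeta^0(ycc')=\zeta^0(y)$. By (b), a maximizer $y$ is near some $c'$. Then $ycc'$ is a maximizer near $c$.

(d) Let $E$ be the event that at most $k/32$ coordinates have $N_i<\lambda/2$. It depends only on the blocks. By (4) and Markov's inequality, $\Pr(E^c)\le0.01$.

We first show that, on $E$, the choice $w=c$ attains the maximum in $G$ for all outcomes. Write $w=(1-t)c+tw'$, where $w'$ is a convex combination of the other codewords. Put $\epsilon_i=w_i^{-c_i}$. Then $\epsilon_i\le t$ and $\sum_i\epsilon_i\ge tk/4$.

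Consider moving from $c$ to $w$. At each $i$ with $y_i=c_i$ and $N_i\ge\lambda/2$, the sum in $G_1$ loses exactly $\epsilon_i$. At each of the at most $k/16$ other coordinates, it gains at most $\epsilon_i$. Its net change is at most $-tk/4+2tk/16=-tk/8$, so $G_1$ loses at least $300\alpha t$. Only the terms $(i,-c_i)$ with a positive count can increase in $G_2$, so $G_2$ gains at most $2\tau t\alpha^2=24\alpha t$. This proves the claim.

Condition on blocks and arms for which $E$ holds. The value then depends on the outcomes only through $G_2(Z,c)$. Switch the outcome laws from uniform to their true laws, one trial at a time. At a given switch, let $Z'$ be the count of $[i,x]$ among the other $n-1$ trials.

Adding the outcome $[i,x]$ increases $nG_2(Z,c)$ by a number in $[0,1]$. This number equals $\mathbb 1(x=c_i)$ whenever $h\le Z'\le h+2\tau-1$, and in particular whenever $|Z'-n/(2k)|\le\tau-1$. Since $\delta\le\alpha$ and $n/k\le\alpha^{-2}$,

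$$\Big|\mathbb EZ'-\frac n{2k}\Big|\le\frac{1+\delta n}{2k}\le\frac1\alpha,\qquad\mathrm{Var}(Z')\le\frac1{\alpha^2}.$$

Also $\tau-1-1/\alpha\ge10/\alpha$. By Chebyshev's inequality, the expected increase $\psi(i,x)$ is within $0.01$ of $\mathbb 1(x=c_i)$. If the switched trial uses arm $e$, the value changes by

$$\frac1n\sum_{i,x}\frac{\delta x(\sigma_e)_i}{2k}\,\psi(i,x),$$

which is within $0.01\,\delta/n$ of $\delta\,(c\cdot\sigma_e)/(2kn)$. Summing over the trials gives a conditional error of at most $0.01\,\delta$ on $E$. On $E^c$, the conditional error is at most $\delta$ by the proof of (a). Averaging proves (d). ∎

**Finding the planted arm.** Choose an arm $e^\star$ uniformly. Draw $\sigma_{e^\star}$ uniformly from $\mathcal C$, and draw all other $\sigma_e$ independently and uniformly from $\mathcal N$.

By Lemma A.3(c), some maximizer of $\zeta^0$ is near $\sigma_{e^\star}$. Writing it and choosing $e^\star$ is a deterministic stationary policy. By Lemma A.3(d), its value is at least $\max\zeta^0+0.48\,\delta$.

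Every pure policy has value at most

$$\max\zeta^0+\delta\big(0.27+0.25\,\nu(e^\star)\big).$$

For words near a codeword, this follows from Lemma A.3(d) and the definition of $\mathcal N$. For the others, it follows from parts (a) and (b) and $\delta\le\alpha$. Lemma A.2 extends the bound to all policies. The learner therefore loses at least $\delta(0.21-0.25\,\nu(e^\star))$, where $\nu$ now refers to its output.

Compare with a null experiment in which $\sigma_{e^\star}$ is also drawn from $\mathcal N$. In that experiment, the run is independent of $e^\star$. Use the same learner randomness and the same outcomes of the other arms in both experiments. By Lemma A.1, the first $m$ outcomes of $e^\star$ can be coupled to agree with probability at least $7/8$. When they agree, the two runs coincide unless the null run pulls $e^\star$ more than $m$ times.

Each episode pulls one arm, so at most $M/(m+1)\le100M\delta^2/k\le kA/8$ arms are pulled that often. Hence

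$$\mathbb E\,\nu(e^\star)\le\frac1{kA}+\frac18+\frac18\le\frac12.\tag{5}$$

The expected loss for the utility $\mathcal F_0/L_0$ is at least $\delta/(12L_0)$. Since $k>S/32$, the theorem follows. ∎

### A.2 Proof of Proposition 1

Use only the tree of A.1, rooted at $s_0$, with two absorbing outcomes and horizon $2D'$. Let $\mathcal F$ be the frequency of the first outcome. Each arm reaches it with probability $1/2$, except a uniformly chosen arm $e^\star$, which reaches it with probability $(1+\delta)/2$. The loss is $\delta(1-\nu(e^\star))/4$ for every $n$.

Take $\delta=\min\{1,\sqrt{kA/(800M)}\}$ and $m=\lfloor1/(100\delta^2)\rfloor$. The first $m$ outcomes of $e^\star$ are within total variation distance $\sqrt{m\delta^2}\le1/8$ of fair coins, and $M/(m+1)\le kA/8$. The argument for (5) applies, so the expected loss is at least $\delta/8$. ∎

### A.3 Exploration and Proof of Theorem 3

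From now on, $T$ is the horizon of the instance. Our algorithms use at most $3M$ episodes. Replacing $M$ by $\lfloor M/3\rfloor$ changes only constants. Set

$$\beta=240S\iota,\qquad\bar u=10^5S^2A\iota^2/M.$$

Suppose that $N(z)$ transitions out of $z$ have been recorded, of which $N(z,s')$ lead to $s'$. Define

$$\widehat P_z(s')=\frac{N(z,s')+\iota}{N(z)+S\iota},\qquad b(z)=\min\{1,\beta/N(z)\}.$$

Call $z$ *known* if $N(z)>\beta$. A time-dependent kernel $Q$ is *plausible* if $\chi^2(Q_{t,z}\|\widehat P_z)\le b(z)/4$ for all $t$ and all known $z$.

In the *killed process* of $(\pi,Q)$, after the pair $z_t$ is chosen, the process stops with probability $b(z_t)$ and otherwise moves according to $Q_{t,z_t}$. Write $Q^\pi$ for its law. Sums along a trajectory run over the steps at which an action is chosen. The probability of being killed is $U(\pi,Q)=\mathbb E_{\pi,Q}\sum_tb(z_t)$.

Let $u_t(s)$ be the maximum of this probability from $(t,s)$, over policies and plausible kernels, and put $u=u_0(s_0)$. By dynamic programming, $u_T=0$ and

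$$u_t(s)=\max_{a,Q}\big[b(z)+(1-b(z))Q_{t,z}u_{t+1}\big],\qquad z=(s,a).\tag{6}$$

**Lemma A.4 (Change of Kernel).** *From any starting point, for every policy $\pi$ and plausible $Q$,*

$$H(Q^\pi,\widehat P^\pi)\le\tfrac12\sqrt{U(\pi,Q)},\qquad\tfrac14U(\pi,Q)\le U(\pi,\widehat P)\le\tfrac94U(\pi,Q).$$

*Proof.* The chain rule gives $\mathrm{KL}(Q^\pi\|\widehat P^\pi)\le\mathbb E_{\pi,Q}\sum_tb(z_t)/4$, which proves the first bound. The others follow from $|\sqrt{U(\pi,Q)}-\sqrt{U(\pi,\widehat P)}|\le H(Q^\pi,\widehat P^\pi)$. ∎

**Phase 1.** For $m=1,\dots,M$, play one episode with a policy $\pi_m$ that maximizes $U(\pi,\widehat P)$ for the current counts. Record only the first $\lfloor N(z)/\beta\rfloor+1$ transitions out of each $z$, where $N(z)$ is the count at the start of the episode.

**Phase 2.** Play $\pi_1,\dots,\pi_M$ once more. Store these transitions separately, without updating $N$ or $\widehat P$.

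**Lemma A.5 (Exploration).** *With probability at least $1-1/M$, the following hold.*

*(a) $P$ is plausible throughout Phase 1.*

*(b) At the end of Phase 1, $u\le\bar u$.*

*(c) Phase 2 visits each known $z$ at least $N(z)/8$ times.*

*Proof.* (a) The decision to record a transition precedes its outcome. The recorded successors of $z$ are thus an initial segment of an i.i.d. sequence. Write $N=N(z)$ and $p=P_z(s')$. By Bernstein's inequality, except with probability $2S^2AMTe^{-\iota}$, we always have

$$|N(z,s')-Np|\le\sqrt{2Np\iota}+\iota.$$

With $x=N(z,s')+\iota$, this gives $Np\le4x$ and $|(N+S\iota)p-x|\le5\sqrt{x\iota}+S\iota p$. For known $z$, it follows that

$$\chi^2(P_z\|\widehat P_z)=\sum_{s'}\frac{((N+S\iota)p-x)^2}{(N+S\iota)x}\le\frac1N\sum_{s'}(50\iota+8S\iota p)\le\frac{b(z)}4.$$

For (b) and (c), we use a standard fact. If $Y_m\in[0,B]$ are adapted variables with conditional means $\mu_m$, then each of

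$$\sum\mu_m\le2\sum Y_m+2B\iota,\qquad\sum Y_m\le2\sum\mu_m+B\iota\tag{7}$$

fails with probability at most $e^{-\iota}$. This follows from Markov's inequality and the conditional bounds $\mathbb Ee^{-Y_m/B}\le e^{-\mu_m/(2B)}$ and $\mathbb Ee^{Y_m/B}\le e^{2\mu_m/B}$.

(b) Let a subscript $m$ refer to the counts at the start of episode $m$. Let $y_m(z)$ count the visits to $z$ in that episode, and set $Y_m=\min\{1,\sum_zb_m(z)y_m(z)\}$. The conditional mean of $Y_m$ is at least $U_m(\pi_m,P)$.

At most $\beta+1$ episodes visit $z$ while it is unknown. Once it is known,

$$\min\{1,b_my_m\}\le\beta\,\frac{N_{m+1}-N_m}{N_m}\le2\beta\ln\frac{N_{m+1}}{N_m}.$$

So $\sum_mY_m\le SA(\beta+1+2\beta\ln(MT))\le SA\beta\iota$. By (7), $\sum_mU_m(\pi_m,P)\le3SA\beta\iota$.

Killing rates only decrease. For every $\pi$, every $m$ and every $Q$ that is plausible at the end, Lemma A.4 gives

$$U(\pi,Q)\le9U(\pi,P)\le9U_m(\pi,P)\le36U_m(\pi_m,\widehat P_m)\le81U_m(\pi_m,P).$$

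Averaging over $m$ yields $u\le243SA\beta\iota/M\le\bar u$.

(c) Apply (7) to $\min\{y_m(z),B\}$ in Phase 1 and to its counterpart in Phase 2, for all $z$ and all integers $B\in[MT]$. The conditional means are the same in both phases. For known $z$, take $B=\lfloor N(z)/\beta\rfloor+1\le2N(z)/\beta$. Then $N(z)\le\sum_m\min\{y_m(z),B\}$. If $N'(z)$ is the number of visits in Phase 2, we obtain

$$N(z)\le4N'(z)+5B\iota\le4N'(z)+N(z)/24.$$

This proves (c). The total failure probability is at most $5S^2AMTe^{-\iota}\le1/M$. ∎

**Proof of Theorem 3.** Return a maximizer of $\zeta_n$ in the model $\widehat P$, without killing. Suppose that Lemma A.5(a,b) hold. For any policy, the killed trajectories under $P$ and $\widehat P$ can be coupled to agree and survive, except with probability $\sqrt u/2+u\le\frac32\sqrt u$. This bounds the total variation distance between the ordinary trajectory laws.

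Couple each trial in this way. Two empirical distributions are at $\ell_1$ distance at most $2$, so the two averages $d_n$ are at expected distance at most $3\sqrt u$. The same bound holds for the two means $d^\pi$. The returned policy thus loses at most $6\sqrt{\bar u}$. The failure event adds at most $2/M$. ∎

### A.4 Proof of Theorem 4

By (2), it suffices to bound the loss for $n=\infty$. We may assume that $\bar u\le1/4$, since the loss is at most $2$. Condition on an outcome of Phase 1 that satisfies Lemma A.5(a,b).

**One reward vector.** Fix $r\in[0,1]^{\mathcal S}$. Put $r_0=0$ and $r_t=r/T$ for $1\le t\le T$. Let $J(\pi,Q)\in[0,1]$ be the expected total reward of the states reached by the killed process. Let $V_t\in[0,1]$ be the optimal value under $\widehat P$, so that $V_T=r_T$. For $z=(s,a)$, define

$$g_t(z)=V_t(s)-r_t(s)-(1-b(z))\widehat P_zV_{t+1}\ \ge0,$$

$$v_t(z)=(1-b(z))\mathrm{Var}_{\widehat P_z}(V_{t+1}),\qquad\xi^Q_t(z)=(1-b(z))(Q_{t,z}-\widehat P_z)V_{t+1}.$$

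Write $\xi=\xi^P$ and $\eta_t(s)=\sqrt{u_t(s)}$. A *greedy* policy is a deterministic Markov policy that chooses actions with $g_t=0$. From any starting point $(t,s)$, telescoping gives

$$J(\pi,Q)=V_t(s)+\mathbb E_{\pi,Q}\sum(\xi^Q-g).\tag{8}$$

**Lemma A.6 (Total Variance).** *From any $(t,s)$, for every $\pi$ and all plausible $Q,Q'$,*

$$\mathbb E_{\pi,Q}\sum v\le5,\qquad\mathbb E_{\pi,Q}\sum|\xi^{Q'}|\le1.2\,\eta_t(s),\qquad\Big|\mathbb E_{\pi,Q}\sum g-\mathbb E_{\pi,\widehat P}\sum g\Big|\le2\eta_t(s).$$

*Proof.* Consider one step at a known pair, and write $V$ for the next value function. Let $f=(V-\widehat PV)^2\in[0,1]$ and $w=\widehat Pf$. By (1), both $|(Q-\widehat P)V|$ and $|(Q-\widehat P)f|$ are at most $\frac12\sqrt{bw}$. Therefore

$$Q(1-V)^2\ge(1-\widehat PV)^2+w-\tfrac32\sqrt{bw}\ge(1-\widehat PV)^2+\tfrac12w-\tfrac98b.$$

By Jensen's inequality, $b+(1-b)(1-\widehat PV)^2\ge(1-(1-b)\widehat PV)^2$. Moreover, $(1-b)\widehat PV$ is at most the current value.

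Consider the potential $(1-V_t(s_t))^2$, set to $1$ after killing. We have shown that it increases in conditional expectation by at least $v/2-9b/8$ per step. This also holds at unknown pairs, where $b=1$ and $v=0$. The potential lies in $[0,1]$ and $\mathbb E\sum b\le1$, so the first bound follows.

The second bound follows from $|\xi^{Q'}|\le\frac12\sqrt{bv}$ and Cauchy–Schwarz. For the third, use (8), the second bound, and $|J(\pi,Q)-J(\pi,\widehat P)|\le\eta_t(s)/2$ from Lemma A.4. ∎

Let $\mathcal Q$ be the set of killed occupancy vectors $q=(q_t(z))_{t<T}$ generated by Markov policies and plausible kernels. It is compact and convex. Indeed, the variables $q_t(z)Q_{t,z}(s')$ are characterized by linear flow constraints and membership in the cones over the convex sets of plausible transitions.

The next lemma turns any $q\in\mathcal Q$ into a policy, with an error of second order in $\eta$.

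**Lemma A.7 (Repair).** *Given $q\in\mathcal Q$, one can construct, without knowing $P$, a policy $\pi'$ with*

$$J(\pi',P)\ge V_0(s_0)+\langle q,\xi-g\rangle-36\,\bar u\sqrt\iota.$$

*Proof.* Let $(\pi,Q)$ generate $q$. By sampling all actions in advance and averaging at the end, we may assume that $\pi$ is deterministic.

Let $\pi'$ follow $\pi$ until it first reaches a point $(t,s)$ from which $\mathbb E_{\pi,\widehat P}\sum g>5\eta_t(s)$. From there on it is greedy. At such a point, Lemma A.6 shows that the remaining sum of $g-\xi$ has $Q$-expectation at least $1.8\,\eta_t(s)$ under $\pi$. Under the greedy policy, this expectation is at most $1.2\,\eta_t(s)$. Hence

$$\mathbb E_{\pi',Q}\sum(\xi-g)\ge\langle q,\xi-g\rangle.\tag{9}$$

Let $Y_t=g_t(z_t)+|\xi_t(z_t)|$ and $Y=\sum_tY_t$. Under $\pi'$, the variable $Y_t$ is determined by the history up to $s_t$. After any such history, the remaining sum of $g$ has $\widehat P$-expectation at most $5\eta_t(s_t)$, because switching only removes nonnegative terms. By Lemma A.6, the conditional expectation of $\sum_{t'\ge t}Y_{t'}$ is at most $9\eta_t(s_t)$ under every plausible kernel. Under each such kernel,

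$$\mathbb EY^2\le2\,\mathbb E\sum_tY_t\sum_{t'\ge t}Y_{t'}\le18\,\mathbb E\big[Y\max_t\eta_t(s_t)\big].$$

Cauchy–Schwarz gives $\mathbb EY^2\le18^2\,\mathbb E\max_tu_t(s_t)$.

By (6), $u_t(s_t)$, set to zero after killing, is a supermartingale in $[0,1]$. It starts at $u\le\bar u$. The maximal inequality gives

$$\mathbb E\max_tu_t(s_t)\le\int_0^1\min\{1,\bar u/x\}\,dx=\bar u\,(1+\ln(1/\bar u))\le\bar u\iota.$$

Lemma A.4 gives $H(P^{\pi'},Q^{\pi'})\le\sqrt{\bar u}$. By (1), replacing $Q$ with $P$ on the left of (9) costs at most $36\bar u\sqrt\iota$. Now apply (8). ∎

**Duality.** Let $\mathcal F^*(\theta)=\max_{d\in\Delta(\mathcal S)}[\mathcal F(d)-\theta\cdot d]$, with maximizer $d(\theta)$. This function is convex, with subgradient $-d(\theta)$.

The map $x\mapsto\max_d[\mathcal F(d)-\|x-d\|_1]$ is a concave $1$-Lipschitz extension of $\mathcal F$ to $\mathbb R^{\mathcal S}$. Its supergradients lie in $[-1,1]^{\mathcal S}$. It follows that

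$$\mathcal F(d)=\min_{\theta\in[-1,1]^{\mathcal S}}\big[\theta\cdot d+\mathcal F^*(\theta)\big].\tag{10}$$

**Phase 3.** Set $K=MT$, $\kappa=\sqrt{\bar u/S}\le1/2$ and $\gamma=1/(SATM)$. For known $z$, set $p_z=N(z)/(16K)\le1/16$. Define

$$\Psi(q,q')=\sum_{t,\ z\text{ known}}\frac1{\kappa p_z}\Big[q_t(z)\ln\frac{q_t(z)}{q'_t(z)}-q_t(z)+q'_t(z)\Big].$$

Start from $\theta_1=0$ and run $M$ epochs of $T$ rounds each. Epoch $m$ uses the reward $r=(1+\theta_m)/2$. Number the rounds $j=1,\dots,K$, and write $r^j,V^j,g^j,v^j,\xi^j$ for the quantities in force in round $j$. This round has two steps.

1. Choose
$$q^j\in\arg\max_{q\in\mathcal Q}\ \Big\langle q,\ \sum_{i<j}h^i-\sum_{i\le j}g^i\Big\rangle-\Psi(q,\gamma\mathbf 1).$$
Construct $\pi^j$ from $q^j$ by Lemma A.7.

2. For each known $z$, with probability $p_z$, take its next unused successor $s'$ from Phase 2. For all $t$, set
$$X^j_t(z)=(1-b(z))\big(V^j_{t+1}(s')-\widehat P_zV^j_{t+1}\big).$$
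If no sample is taken, set $X^j_t(z)=0$. Put $h^j_t(z)=\ln(1+\kappa X^j_t(z))/(\kappa p_z)$, and put $h^j=0$ on unknown pairs.

At the end of epoch $m$, play one episode with a uniformly chosen policy of that epoch, and observe its empirical distribution $x_m$. Let $\theta_{m+1}$ be the Euclidean projection of

$$\theta_m-\sqrt{S/(2M)}\,\big(x_m-d(\theta_m)\big)$$

onto $[-1,1]^{\mathcal S}$. The output $\widehat\pi$ draws one of $\pi^1,\dots,\pi^K$ uniformly at the start of each trial. If the samples run out, the output is arbitrary.

**Fresh samples.** Generate Phase 2 from an infinite i.i.d. list of successors for each pair, independent of Phase 1. We analyze the ideal version of Phase 3 that reads these lists directly. Each sample that it reads is independent of its past.

The number of samples read at $z$ is binomial with mean $N(z)/16$. It exceeds $N(z)/8$ with probability at most $e^{-N(z)/48}\le e^{-5S\iota}$. Together with Lemma A.5, this shows that the failure of Phase 1 and any difference between the real and ideal algorithms add $O(1/M)$ to the expected loss.

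**The policy player.** Let $\pi^\star$ maximize $\zeta_\infty$. It can be taken Markov, since every policy has the same state-action marginals as a Markov policy [25, Theorem 5.5.1]. Its killed occupancy $q^\star$ under $P$ belongs to $\mathcal Q$. Define

$$\Phi_j=\max_{q\in\mathcal Q}\ \Big\langle q,\sum_{i\le j}(h^i-g^i)\Big\rangle-\Psi(q,\gamma\mathbf 1),\qquad\text{so that }\Phi_0\le0.$$

A regularized coordinate of $q^j$ vanishes only if it vanishes on all of $\mathcal Q$, and we discard such coordinates. By first-order optimality, the objective of step 1 at any $q\in\mathcal Q$ is at most its value at $q^j$ minus $\Psi(q,q^j)$. Therefore

$$\Phi_j\le\Phi_{j-1}-\langle q^j,g^j\rangle+\max_{q\ge0}\big[\langle q,h^j\rangle-\Psi(q,q^j)\big]=\Phi_{j-1}+\langle q^j,X^j/p-g^j\rangle.$$

Here quotients by $p$ are coordinatewise and are zero on unknown pairs. Sum over $j$, bound $\Phi_K$ from below by its objective at $q^\star$, and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. This yields

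$$\sum_j\langle q^\star-q^j,\ X^j/p-g^j\rangle\le\kappa\sum_j\langle q^\star,(X^j)^2/p\rangle+\Psi(q^\star,\gamma\mathbf 1).\tag{11}$$

Given the past, $X^j/p$ has mean $\xi^j$. In the notation of the proof of Lemma A.6, $(X^j)^2/p$ has conditional mean

$$(1-b)^2Pf\le(1-b)\big(w+\tfrac12\sqrt{bw}\big)\le2v^j+b.$$

That lemma gives $\langle q^\star,2v^j+b\rangle\le11$. On known pairs, $1/p_z=16Kb(z)/\beta$. Since $\langle q^\star,b\rangle\le\bar u$ and $\ln(1/\gamma)\le\iota$,

$$\Psi(q^\star,\gamma\mathbf 1)\le\frac{16K}{\kappa\beta}\Big(\bar u\iota+\frac1M\Big)\le\kappa K.$$

Taking expectations in (11), we obtain

$$\mathbb E\,\frac1K\sum_j\langle q^\star-q^j,\ \xi^j-g^j\rangle\le12\kappa.$$

For every policy, killing lowers the expected reward by a number in $[0,\bar u]$. Combining this with (8) and Lemma A.7 gives

$$\mathbb E\,\frac1K\sum_jr^j\cdot\big(d^{\pi^\star}-d^{\pi^j}\big)\le12\kappa+37\bar u\sqrt\iota.\tag{12}$$

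**The reward player.** The update of $\theta_m$ is online gradient descent on the losses $\theta\cdot x_m+\mathcal F^*(\theta)$. With step size $a$ and initial point $0$, its regret against $\theta$ is at most $\|\theta\|_2^2/(2a)$ plus $a/2$ times the sum of the squared gradient norms [22]. Each squared norm is at most $2$, so the regret is at most $\sqrt{2SM}$. With $\bar x=\frac1M\sum_mx_m$, (10) gives

$$\mathcal F(\bar x)\ge\frac1M\sum_m\big[\theta_m\cdot x_m+\mathcal F^*(\theta_m)\big]-\sqrt{\frac{2S}M}\ge\mathcal F(d^{\pi^\star})-\frac1M\sum_m\theta_m\cdot\big(d^{\pi^\star}-x_m\big)-\sqrt{\frac{2S}M}.$$

The conditional mean of $x_m$ is the average of $d^{\pi^j}$ over epoch $m$. Since $\theta_m=2r^j-1$ in that epoch, the last average has expectation at most twice the bound in (12). Orthogonality of martingale differences also gives $\mathbb E\|\bar x-d^{\widehat\pi}\|_1\le\sqrt{S/M}$. Altogether,

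$$\zeta_\infty(\pi^\star)-\mathbb E\,\zeta_\infty(\widehat\pi)\le24\sqrt{\bar u/S}+74\,\bar u\sqrt\iota+3\sqrt{S/M}+O(1/M).$$

Substituting the value of $\bar u$ proves the theorem. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

If $S\sqrt{A/M}\le\sqrt{S/n}$, Theorem 2 gives the lower bound of Theorem 1 directly. Otherwise, Proposition 1 and Theorem 2 give

$$\mathcal E_n(M)\ge\frac cD\min\Big\{1,\ \max\big\{\sqrt{SA/M},\sqrt{S/n}\big\}\Big\}\ge\frac c{2D}\Lambda_n(M).$$

For the upper bound, note that $\mathcal E_n(M)\le2$. If $M\ge S^3A$, then $S^2A/M\le\sqrt{SA/M}$, and we take the better of Theorems 3 and 4. If $n\le S$, then $\Lambda_n(M)=\min\{1,S\sqrt{A/M}\}$, and Theorem 3 suffices.

For Corollary 1(i), choose the constant small enough that the first two terms in the bound of Theorem 2 exceed $\varepsilon$. An error of at most $\varepsilon$ then requires the third term to be at most $\varepsilon$, which is the stated lower bound. The upper bound is Theorem 3. In (ii), we have $\sqrt{S/n}\le\varepsilon/2$, and the two bounds follow from Proposition 1 and Theorem 4. ∎
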